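# Linear Convergence with Fewer Comparisons than Coordinates: Order Oracle Complexity under $(L_0,L_1)$-Coordinate-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

On convex $(L_0,L_1)$-coordinate-smooth functions, random coordinate descent has a phase of linear convergence, even when it can only compare function values. In the known bound, each halving of the error in this phase costs about $dL_1R$ comparisons, where $d$ is the dimension and $R$ is the distance to a solution. We ask whether the factor $d$ is necessary, and show that it is not. Up to logarithmic factors, the cost is
$$\min\{\sqrt d\,L_1R,\ (dL_1R)^{2/3}\}.$$
The upper bound holds in every dimension. It is attained by an accelerated method that uses polylogarithmically many comparisons to sample a coordinate in proportion to the magnitude of its partial derivative. We prove matching lower bounds for all randomized algorithms whenever $d\ge L_1R$. For $L_0=0$ we determine the complexity without this restriction: it is $\min\{\sqrt d\,L_1R,\ d\}$, up to logarithmic factors.

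## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$
where $f$ is convex and differentiable, and is accessible only through the *Order Oracle*
$$\psi(x,y)=\operatorname{sign}[f(y)-f(x)]. \tag{2}$$
This oracle models preference feedback, in which two candidates can be ranked but not scored.

Lobanov, Gasnikov, Gorbunov and Takáč (2024b) considered (1) under *$(L_0,L_1)$-coordinate-smoothness*. For twice differentiable functions this condition reads, up to constants, $\nabla^2_{ii}f\le L_0+L_1|\nabla_if|$. For random coordinate descent with Order Oracle (OrderRCD) they obtained the complexity
$$\tilde{\mathcal O}\Big(\frac{dL_0R^2}{\varepsilon}+dL_1R\log\frac{F_0}{\varepsilon}\Big),$$
where $F_0$ is the initial gap. The second term describes linear convergence without strong convexity, and it dominates when $L_0$ is small.

The factor $d$ in this term looks like the usual price of working without gradients, and the later accelerated methods keep it (see Table 1). Under the Euclidean version of $(L_0,L_1)$-smoothness it is provably necessary (Lobanov, 2026b). The coordinate condition, however, ties the curvature along each coordinate to the slope along that same coordinate. This suggests the following question.

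> *How many comparisons does the linear phase really cost? Can it be completed with fewer comparisons than there are coordinates?*

Our contributions are the following.

- We give a method whose $L_1$-term is **sublinear in the dimension**. Up to logarithms, it equals $\min\{\sqrt dL_1R,(dL_1R)^{2/3}\}$, which improves on OrderRCD by a factor of at least $\sqrt d$. The $L_0$-term is accelerated as well, and the method does not use the smoothness constants.
- We prove that both branches are optimal up to logarithms among all randomized algorithms: $\sqrt dL_1R$ for $L_1R\le\sqrt d$, and $(dL_1R)^{2/3}$ for $\sqrt d\le L_1R\le d$ and $L_0>0$.
- We settle the strong growth case $L_0=0$ for all values of $L_1R\ge1$. We also show that partial derivative queries cannot give a bound sublinear in $d$.

**Table 1.** Oracle complexity in the convex case. Notation: $Q=L_0R^2/\varepsilon$, $D=L_1R$, $\ell=1+\ln(F_0/\varepsilon)$. Other logarithms are omitted. The last row assumes $D\le d$ and $0<Q\le d^2$; its branch $d\sqrt Q$ is due to Dorn et al. (2026).

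| Reference | Oracle | Smoothness | $L_0$-term | $L_1$-term |
|---|---|---|---|---|
| Lobanov et al. (2024b) | order | coordinate | $dQ$ | $dD\ell$ |
| Lobanov (2026a) | partial derivative | coordinate | $d\sqrt Q$ | $dD\ell$ |
| Lobanov (2026b) | order | Euclidean | $d\sqrt Q$ | $dD^{2/3}\ell$ |
| **Theorem 3.2** | order | coordinate | $d\min\{Q,\sqrt Q\}$ | $\min\{\sqrt dD\ell,(dD\ell)^{2/3}\}$ |
| **Lower bound (Corollary 4.5)** | order | coordinate | $d\min\{Q,\sqrt Q\}$ | $\min\{\sqrt dD,(dD)^{2/3}\}$ |

### 1.1 Notations and main assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, $B(x,r)$ for the closed Euclidean ball, and $\mathbf e_i$ for the $i$-th unit vector. We set $f^*=\inf f$ and $F_0=f(x^0)-f^*$. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide logarithmic factors.

Our smoothness condition is Assumption 1.3 of Lobanov et al. (2024b). It follows the coordinate-wise version, due to Crawshaw et al. (2022), of the condition of Zhang et al. (2020).

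**Assumption 1.1** ($(L_0,L_1)$-coordinate-smoothness). There are constants $L_0^{(i)},L_1^{(i)}\ge0$, with maxima $L_0$ and $L_1$, such that for all $x\in\mathbb R^d$, $i\in[d]$ and $|t|\le1/L_1$,
$$|\nabla_if(x+t\mathbf e_i)-\nabla_if(x)|\le\big(L_0^{(i)}+L_1^{(i)}|\nabla_if(x)|\big)|t|.$$

An example is the matrix scaling potential $\sum_{i,j}A_{ij}e^{x_i+y_j}-\langle r,x\rangle-\langle c,y\rangle$ with nonnegative data. By Lemma A.1(a), it satisfies the assumption with $L_1^{(i)}=2$ and with $L_0^{(i)}$ equal to twice the corresponding marginal.

When $L_0=0$, a nonconstant convex $f$ has no minimizer. As in Appendix F of Lobanov et al. (2024b), we therefore measure the distance to an approximate minimizer.

**Assumption 1.2.** The function $f$ is convex, $f^*>-\infty$, and some point $s$ satisfies $\|s-x^0\|\le R$ and $f(s)\le f^*+\varepsilon/2$.

If a minimizer $x^*$ exists, one can take $R=\|x^0-x^*\|$. We use $Q,D,\ell$ as in Table 1, and put
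$$S_0=\sum_{i=1}^d\sqrt{L_0^{(i)}},\qquad S_1=\sum_{i=1}^dL_1^{(i)}.$$
Throughout, $d\ge2$, $F_0>\varepsilon$ and $D\ge1$. The last condition can always be met by enlarging $L_1$.

### 1.2 Paper structure

Section 2 reviews related work. Section 3 presents the method and its guarantee, and Section 4 presents the lower bounds. Section 5 discusses limitations and open questions, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Works

**Convex optimization under generalized smoothness.** The linear phase of gradient descent was identified by Lobanov et al. (2024b) and by Vankov et al. (2024). The latter also accelerated it to $D^{2/3}\ell$ iterations. Lobanov (2026a) obtained $(D\ell)^{2/3}$ gradient calls, and Rudomanov et al. (2026) proved first-order lower bounds. Lobanov (2026a) also accelerated coordinate descent under the broader $(H_0,H_1)$ condition, which gives the second row of Table 1 with $H_0=\mathcal O(L_0)$ and $H_1=\mathcal O(L_1^2)$. *With equal constants on all coordinates, these coordinate bounds are linear in $d$.*

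**Methods with Order Oracle.** Saha et al. (2021) used one comparison to orient a random direction. Accelerated methods were given by Lobanov et al. (2024a), Richtárik and Mahran (2026), and Lobanov (2026b). The last work is the closest to ours. Under Euclidean $(L_0,L_1)$-smoothness, it proves the third row of Table 1 and a lower bound $\tilde\Omega(dD^{2/3})$ in high dimension. Bounding the Hessian by its trace turns Assumption 1.1 into the Euclidean condition with constants $(dL_0,\sqrt dL_1)$, so on our class that method gives an $L_1$-term of $d^{4/3}D^{2/3}\ell$. Cai et al. (2022) reduce the dependence on $d$ by assuming sparse or compressible gradients. *We obtain a sublinear dependence on $d$ without any sparsity assumption.*

**Ingredients of the method.** Adaptive importance sampling for coordinate descent was studied by Perekrestenko et al. (2017) and Stich et al. (2017). Our sampler combines the exponential scaling used for $\ell_p$ sampling in data streams (Jayaram and Woodruff, 2018) with the one-bit estimator of Plan and Vershynin (2013). Coupling two sequences by a line search follows Nesterov et al. (2021), and was used with comparisons by Lobanov et al. (2024a). *Our contribution is to show what this sampling gains under Assumption 1.1.*

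**Lower bounds.** Dorn et al. (2026) proved the optimal lower bound for smooth convex problems with exact values. Our second lower bound starts from the chain function of Nemirovski (1994), scaled as in Carmon et al. (2020). Hiding a chain behind a random subspace is an idea of Marsden et al. (2022), and Lobanov (2026b, Appendix C.3) counts the comparisons needed to find independent points near such a subspace. We also use a simple wall function in the spirit of Bubeck et al. (2019), and smoothing by infimal convolution (Guzmán and Nemirovski, 2015; Vankov et al., 2024). *We adapt these tools to the coordinate condition and to the whole range $D\le d$.*

## 3 Coordinate Descent with Gradient Sampling

The inputs of the method are $x^0$, $R$ and the number of iterations $N$. We set
$$P=100dN,\qquad J=P^{13},\qquad K=\lceil7\ln P\rceil .$$
The oracle is used through two routines.

- $\mathrm{Search}(a,a')$ returns a minimizer of $f$ among the points $a+\frac jJ(a'-a)$, $j=0,\dots,J$. By convexity the consecutive differences of $f$ are nondecreasing, so bisection on their sign takes $\mathcal O(\log P)$ comparisons.
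- $\mathrm{Sign}(y,v)$ returns $+1$ if $f\big(y+\frac RJ\frac v{\|v\|_1}\big)\ge f(y)$, and $-1$ otherwise. It takes one comparison.

### 3.1 Sampling a coordinate with Order Oracle

Let $g=\nabla f(y)$. We want to draw the index $i$ with probability $|g_i|/\|g\|_1$ without learning $g$.

> **Algorithm 1.** $\mathrm{Sample}(y)$
>
> 1. Draw independent standard exponential variables $E_1,\dots,E_d$ and standard Gaussian vectors $\xi^1,\dots,\xi^n\in\mathbb R^d$, where $n=11K^2$.
> 2. Set $u\gets\frac1n\sum_{t=1}^n\mathrm{Sign}(y,v^t)\,\xi^t$, where $v_i^t=\xi_i^t/E_i$.
> 3. Let $\mathcal C$ contain the indices of the $\min\{9K,d\}$ largest $|u_i|$. For $i\in\mathcal C$, set $\sigma_i\gets\mathrm{Sign}(y,\mathbf e_i)$.
> 4. Run a knockout tournament on $\mathcal C$. The match $(i,j)$ is won by $i$ if $\mathrm{Sign}(y,\sigma_i\mathbf e_i/E_i-\sigma_j\mathbf e_j/E_j)=+1$, and by $j$ otherwise.
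>
> **Return:** the winner $i$ and its sign $\sigma_i$.

Algorithm 1 makes $\mathcal O(\log^2P)$ comparisons. We call $y$ *regular* if $g\ne0$ and
$$L_0+L_1\|g\|_1\le P^3\|g\|_1/R. \tag{3}$$
We will show that this mild condition holds along the trajectory until the target accuracy is reached.

**Lemma 3.1.** *Let $f$ be convex and satisfy Assumption 1.1, let $y$ be regular, and let $I=\arg\max_i|g_i|/E_i$. Then $\mathbb P(I=i)=|g_i|/\|g\|_1$. With probability at least $1-7/P$, Algorithm 1 returns $(I,\operatorname{sign}g_I)$ and $|g_I|\ge P^{-3}\|g\|_1$.*

The proof is in Appendix B.1.

### 3.2 Accelerated method

> **Algorithm 2.** Sampled Coordinate Descent with Order Oracle
>
> **Input:** $x^0$, $R$, $N$. Set $z^0\gets x^0$ and $b\gets R/\sqrt N$.
>
> **for** $k=0,\dots,N-1$:
> 1. $y^k\gets\mathrm{Search}(x^k,z^k)$
> 2. $(i_k,\sigma_k)\gets\mathrm{Sample}(y^k)$
> 3. $x^{k+1}\gets\mathrm{Search}(y^k,\ y^k-dR\,\sigma_k\mathbf e_{i_k})$
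> 4. $z^{k+1}\gets z^k-b\,\sigma_k\mathbf e_{i_k}$
>
> **Return:** $x^N$.

**Theorem 3.2.** *Let $f$ satisfy Assumptions 1.1 and 1.2, and let $C=3\cdot10^4$. Suppose that at least one of the following holds:*
$$\text{(A)}\quad N\ge C\Big(\frac{S_0R}{\sqrt\varepsilon}+(S_1R\ell)^{2/3}\Big),\qquad\qquad\text{(B)}\quad N\ge C\big(dQ+\sqrt d\,D\ell\big).$$
*Then Algorithm 2 makes $\mathcal O(N\log^2(dN))$ comparisons, and $f(x^N)-f^*\le\varepsilon$ with probability at least $3/4$. In particular, the number of comparisons needed is*
$$\boxed{\ \tilde{\mathcal O}\Big(d\min\{Q,\sqrt Q\}+\min\big\{\sqrt d\,D\ell,\ (dD\ell)^{2/3}\big\}\Big).\ } \tag{4}$$

Taking the best of $\mathcal O(\log(1/\alpha))$ independent runs reduces the failure probability to $\alpha$. The first term in (A) is the familiar rate of non-uniform accelerated coordinate descent (Allen-Zhu et al., 2016; Nesterov and Stich, 2017). Here $R$ bounds only the initial distance, whereas the analysis of OrderRCD uses $\|x^k-x^*\|\le R$ along the whole trajectory.

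The two branches of the $L_1$-term come from two properties of the sampling distribution. When $L_0$ is negligible, a step along coordinate $i$ decreases $f$ by about $|g_i|/L_1$. Under uniform sampling the mean of $|g_i|$ can be as small as $\|g\|/d$. Under our sampling it is
$$\frac{\|g\|^2}{\|g\|_1}\ \ge\ \frac{\|g\|}{\sqrt d}\ \ge\ \frac{\|g\|_1}{d}.$$
The first inequality gives the branch $\sqrt dD\ell$.

In addition, $\operatorname{sign}(g_I)\mathbf e_I$ is an unbiased estimate of $g/\|g\|_1$ of norm one. As a result, the sequence $z^k$ forces $\|g\|_1\gtrsim\sqrt N(f(y^k)-f^*)/R$ in most iterations. Each of these removes a fraction of about $\sqrt N/(dD)$ of the error, which gives the branch $(dD\ell)^{2/3}$. The full proof is in Appendix B.2.

## 4 Lower Bounds

Fix $d,L_0,L_1,R,\varepsilon$ and $x^0=0$. Consider all functions that satisfy Assumptions 1.1 and 1.2 with $L_0^{(i)}=L_0$, $L_1^{(i)}=L_1$ and $F_0\le(8+Q)\varepsilon$. On this class $\ell=\mathcal O(\log(2+Q))$.

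Let $\mathcal T$ be the least number of comparisons with which some randomized algorithm finds an $\varepsilon$-optimal point with probability at least $3/4$ on every such function. Queries and computation are unrestricted. In this section $d\ge d_0:=14400$.

### 4.1 Fewer comparisons than coordinates

**Theorem 4.1.** *For every $L_0\ge0$,*
$$\boxed{\ \mathcal T\ge\frac\tau2,\qquad \tau:=\min\Big\{\frac d{12},\ \max\Big\{\frac{\sqrt d\,D}{24},\ \frac{dQ}{576}\Big\}\Big\}.\ }$$
*If $L_0\ge\varepsilon L_1^2e^{-\tau}$, the hard functions can be chosen to have an exact minimizer in $B(0,R)$.*

For $D\le\sqrt d$ and $Q\le1$, this matches Theorem 3.2 within a factor $\mathcal O(\log^2d)$. The proof is in Appendix C.1, and the next two remarks are proved in Appendix C.2.

**Remark 4.2** (Strong growth condition). If $L_0=0$, then $d$ comparisons always suffice. Together with Theorems 3.2 and 4.1, this gives $\mathcal T=\tilde\Theta(\min\{\sqrt dL_1R,\ d\})$ for all $L_1R\ge1$.

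**Remark 4.3** (Partial derivatives). If $D\ge5$, an algorithm that queries one partial derivative at a time needs at least $d/2$ queries, even for $L_0=0$. Comparisons can therefore be polynomially more efficient than partial derivatives on this class.

### 4.2 More comparisons than coordinates

For $L_0>0$ the complexity continues to grow past $d$, with the exponent found in Theorem 3.2.

**Theorem 4.4.** *Let $L_0>0$, $D\ge\sqrt d$ and $\Lambda=\ln(e+dD/Q)$. Then*
$$\boxed{\ \mathcal T=\Omega\Big(\min\Big\{\Big(\frac{dD}{\Lambda}\Big)^{2/3},\ \frac{d^{4/3}}{\ln^{1/3}d}\Big\}\Big).\ }$$

The constant $L_0$ enters only through the logarithm $\Lambda$. By Remark 4.2, the hypothesis $L_0>0$ cannot be dropped. The proof is in Appendix C.3.

**Corollary 4.5.** *If $1\le D\le d$ and $0<Q\le d^2$, then, up to powers of $\ln d$ and $\Lambda$,*
$$\mathcal T=\tilde\Theta\Big(d\min\{Q,\sqrt Q\}+\min\big\{\sqrt d\,D,\ (dD)^{2/3}\big\}\Big).$$

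*Proof.* The upper bound is (4). Theorems 4.1 and 4.4 give the second term of the lower bound, and Theorem 4.1 gives the first term for $Q\le32$.

For $Q\ge32$ we use Theorem 2.1 of Dorn et al. (2026). It states that a randomized algorithm needs at least $d\min\{d,\sqrt Q\}/4096$ exact function values to reach accuracy $\varepsilon$ with probability $2/3$ on all convex $L_0$-smooth functions with a minimizer in $B(0,R)$. These functions satisfy our assumptions with $F_0\le Q\varepsilon/2$, and two values simulate one comparison. ∎

## 5 Discussion and Future Work

Our gain is in the number of oracle calls. An iteration of Algorithm 2 takes $\tilde{\mathcal O}(d)$ arithmetic operations, and it needs exact comparisons of nearby points that differ in many coordinates. We have not optimized the constants or studied noisy comparisons.

Two questions about the complexity remain open. First, for $L_0>0$ and $D>d$, our lower bound stays at about $d^{4/3}$, while the upper bound keeps growing. Second, the hard functions in Theorems 4.1 and 4.4 have $F_0\le8\varepsilon$. They determine the cost of reducing the error by a constant factor, but not the optimal power of $\log(F_0/\varepsilon)$.

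## 6 Conclusion

Under $(L_0,L_1)$-coordinate-smoothness, the comparison cost of the linear phase is sublinear in the dimension. For $L_0>0$ and up to logarithms, it is $\sqrt dL_1R$ when $d\ge(L_1R)^2$, and $(dL_1R)^{2/3}$ when $L_1R\le d\le(L_1R)^2$. A single method attains both rates without using the smoothness constants.

## A Auxiliary Results

**Basic inequalities.** We use four standard facts.

- **(P1)** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $a$ with probability at most $2e^{-a^2/2}$.
- **(P2)** If $u$ is uniform on the unit sphere of an $m$-dimensional subspace and $p$ is fixed, then $\mathbb P(|\langle u,p\rangle|>\gamma\|p\|)\le2e^{-m\gamma^2/2}$.
- **(P3)** A standard Gaussian $n\times d$ matrix with $n\le d$ has operator norm above $3\sqrt d$ with probability at most $e^{-d/2}$.
- **(P4)** A Gaussian vector in $\mathbb R^n$ with covariance $\rho^2I$ lies in a given ball of radius $c\rho\sqrt n$ with probability at most $(c\sqrt e)^n$. This follows by multiplying the maximal density by the volume of the ball.

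**Lemma A.1** (Consequences of coordinate smoothness).

*(a) Let $\varphi:\mathbb R\to\mathbb R$ have a locally Lipschitz derivative, with $|\varphi''|\le a+\beta|\varphi'|$ almost everywhere. Then, whenever $\beta|t|\le1$,*
$$|\varphi'(u+t)-\varphi'(u)|\le2(a+\beta|\varphi'(u)|)|t|.$$

*(b) Let $f$ satisfy Assumption 1.1, and let $g=\nabla f(x)$. If $L_1^{(i)}|t|\le1$, then*
$$f(x+t\mathbf e_i)\le f(x)+tg_i+\big(L_0^{(i)}+L_1^{(i)}|g_i|\big)t^2.$$

*(c) If $f$ is also convex and $\|v\|_1\le1/L_1$, then*
$$0\le f(x+v)-f(x)-\langle g,v\rangle\le(L_0+L_1\|g\|_1)\|v\|_1^2.$$

*Proof.* (a) The case $\beta=0$ is immediate. Otherwise, Grönwall's inequality bounds the left side by $(a+\beta|\varphi'(u)|)(e^{\beta|t|}-1)/\beta$, and $e^w-1\le2w$ on $[0,1]$.

(b) By Assumption 1.1, the function $t\mapsto f(x+t\mathbf e_i)$ satisfies the hypothesis of (a) with $(a,\beta)=(L_0^{(i)},L_1^{(i)})$. Integrate the conclusion.

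(c) The point $x+v$ is a convex combination of the points $x+\|v\|_1\operatorname{sign}(v_i)\mathbf e_i$, with weights $|v_i|/\|v\|_1$. Apply Jensen's inequality and (b). ∎

**Lemma A.2** (Smoothing). *Let $\chi:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz, let $L_0,L_1>0$, and define*
$$f(x)=\min_y\Big\{\chi(y)+\sum_{i=1}^d\omega(x_i-y_i)\Big\},\qquad\omega(t)=\frac{2L_0}{L_1^2}\Big(\cosh\frac{L_1t}2-1\Big).$$
*Then $f$ is convex and satisfies Assumption 1.1 with constants $(L_0,L_1)$ on every coordinate. The minimum is attained at a point $y$ with*
$$\|x-y\|_\infty\le\frac2{L_1}\ln\Big(1+\frac{2GL_1}{L_0}\Big).$$

*Proof.* The minimized function is coercive and strictly convex, so it has a unique minimizer $y$. Put $v=x-y$ and $g_i=\omega'(v_i)$. The function $f$ is convex as an infimal convolution. Freezing $y$ gives a smooth upper bound on $f$ that is tight at $x$. Hence $f$ is differentiable and $\nabla f(x)=g$.

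Optimality of $y$ gives $g\in\partial\chi(y)$, so $\frac{L_0}{L_1}\sinh(L_1|v_i|/2)\le G$. The distance bound follows from $\operatorname{arsinh}w\le\ln(1+2w)$.

Let $y',v',g'$ correspond to $x+t\mathbf e_i$, where $|t|\le 1/L_1$. Monotonicity of $\partial\chi$ gives
$$0\le\langle g'-g,y'-y\rangle=t(g_i'-g_i)-\sum_k(g_k'-g_k)(v_k'-v_k).$$
Each summand is nonnegative because $\omega'$ is increasing. Thus either $g_i'=g_i$ or $|v_i'-v_i|\le|t|$. Since $\omega''\le\frac{L_0}2+\frac{L_1}2|\omega'|$, Lemma A.1(a) yields $|g_i'-g_i|\le(L_0+L_1|g_i|)|t|$. ∎

## B Missing Proofs for the Upper Bound

At a regular point $y$, condition (3) gives $1/L_1\ge R/P^3$. Lemma A.1(c) then implies
$$0\le f(y+v)-f(y)-\langle g,v\rangle\le P^3\|g\|_1\|v\|_1^2/R\qquad\text{for }\|v\|_1\le R/P^3. \tag{5}$$
Since $J=P^{13}$, it follows that
$$\mathrm{Sign}(y,v)=\operatorname{sign}\langle g,v\rangle\qquad\text{whenever }|\langle g,v\rangle|>P^{-10}\|g\|_1\|v\|_1. \tag{6}$$

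### B.1 Proof of Lemma 3.1

We use only (6), so we may normalize $\|g\|_1=1$. Put $h_i=g_i/E_i$ and $T_i=1/|h_i|$. The $T_i$ are independent exponential variables with rates $|g_i|$, where $T_i=\infty$ if $g_i=0$.

Let $T=T_I$ be the smallest of them and $T'$ the second smallest. Then $\mathbb P(I=i)=|g_i|$, and $T$ is standard exponential. Given $(I,T)$, the variables $T_j-T$ for $j\ne I$ are independent exponentials with rates $|g_j|$.

**The winner is a heavy coordinate of $h$.** Each of the following four events fails with probability at most $1/P$:
$$\min_iE_i\ge P^{-2},\qquad T\le P,\qquad T'\ge T+1/P,\qquad\|h\|^2\le Kh_I^2. \tag{7}$$
For the first three this is immediate. For the fourth, let $W=\sum_{j\ne I}(T/T_j)^2=\|h\|^2/h_I^2-1$. Given $(I,T)$, the summands are independent and lie in $[0,1]$. The $j$-th has mean at most
$$\int_0^\infty\frac{T^2}{(T+a)^2}\,|g_j|\,da=T|g_j|.$$
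Since $(3/2)^a\le1+a/2$ on $[0,1]$, we get $\mathbb E(3/2)^W\le\mathbb Ee^{T/2}=2$. Hence $\mathbb P(W>K-1)\le3(2/3)^K\le1/P$.

From now on we fix $E_1,\dots,E_d$ satisfying (7).

**The measurements are correct.** The variable $\langle g,v^t\rangle=\langle h,\xi^t\rangle$ is Gaussian with standard deviation at least $1/P$. So its absolute value exceeds $P^{-4}$, except with probability $P^{-3}$. By Markov's inequality, $\|\xi^t\|_1\le P^4$ except with probability $P^{-3}$, and then $\|v^t\|_1\le P^6$. Since $n\le P^2$, (6) shows that all signs in step 2 are correct, except with probability $2/P$.

**The winner is a candidate.** Let $w=h/\|h\|$. The variable $\operatorname{sign}(\langle w,\xi^t\rangle)\xi_i^t$ has the law of $w_i|Z|+\sqrt{1-w_i^2}\,Z'$, with independent standard normal $Z,Z'$. This is a 1-Lipschitz function of $(Z,Z')$ with mean $\sqrt{2/\pi}\,w_i$. By (P1), the average $u$ computed with correct signs satisfies
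$$\big\|u-\sqrt{2/\pi}\,w\big\|_\infty\le\frac1{4\sqrt K},$$
except with probability $2de^{-n/(32K)}\le1/P$.

By (7), $|w_I|\ge1/\sqrt K$. Hence $|u_j|\ge|u_I|$ implies $|w_j|>1/(3\sqrt K)$. Fewer than $9K$ indices have this property, so $I\in\mathcal C$.

**The winner wins the tournament.** We have $|g_I|=E_I/T\ge P^{-3}$, so $\sigma_I$ is correct by (6). For $j\ne I$ and either value of $\sigma_j$, the vector $v=\sigma_I\mathbf e_I/E_I-\sigma_j\mathbf e_j/E_j$ satisfies
$$\langle g,v\rangle\ge\frac1T-\frac1{T'}\ge\frac1{2P^3},\qquad\|v\|_1\le2P^2.$$
By (6), applied to $\pm v$, the index $I$ wins every match. The failure probabilities add up to at most $7/P$. ∎

### B.2 Proof of Theorem 3.2

Put
$$F_k=f(y^k)-f^*,\qquad\Delta_k=f(y^k)-f(x^{k+1}),\qquad\rho_k=\|z^k-s\|.$$
This agrees with the earlier meaning of $F_0$, since $y^0=x^0$. Both searches include their starting point, so $f(y^{k+1})\le f(x^{k+1})\le f(y^k)$.

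Let $\nu$ be the first $k<N$ with $F_k\le\varepsilon$, and let $\nu=N$ if there is none. The method succeeds if $\nu<N$. By Markov's inequality, it suffices to prove $\mathbb E\nu\le N/4$.

Below we take $k<\nu$ and write $g=\nabla f(y^k)$. The symbol $\mathbb E_k$ denotes expectation given the history up to the computation of $y^k$.

**Step 1: the point $y^k$ is regular.** By induction, $x^k,y^k,z^k$ lie in the $\ell_1$ ball of radius $kdR$ around $x^0$. Thus $\|z^k-x^k\|_1\le PR$ and $\|y^k-s\|_\infty\le PR$. By convexity,
$$\varepsilon/2<F_k/2\le f(y^k)-f(s)\le\langle g,y^k-s\rangle\le PR\|g\|_1. \tag{8}$$
Either of (A) and (B) implies $Q\le N^2$ and $D\le N^2$. Therefore $L_0+L_1\|g\|_1\le(2P+1)N^2\|g\|_1/R$, which gives (3).

**Step 2: the auxiliary sequence.** Let $v=(z^k-x^k)/J$, so that $\|v\|_1\le RP^{-12}$. If $y^k\ne z^k$, then $f(y^k+v)\ge f(y^k)$, and (5) gives $\langle g,v\rangle\ge-P^{-21}R\|g\|_1$. Also $z^k-y^k=jv$ for some $0\le j\le J$. Together with (8), this gives in all cases
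$$\langle g,z^k-s\rangle\ge F_k/2-P^{-8}R\|g\|_1. \tag{9}$$

By Lemma 3.1, $\mathbb E_k[\sigma_k\mathbf e_{i_k}]$ is within Euclidean distance $14/P$ of $g/\|g\|_1$. Moreover, $\rho_k\le R+Nb\le2Nb$. Writing $m_k=F_k/\|g\|_1$, we obtain
$$\mathbb E_k\rho_{k+1}^2\le\rho_k^2-bm_k+2bRP^{-8}+\frac{56Nb^2}P+b^2\le\rho_k^2-bm_k+2b^2.$$
Since $\rho_0^2\le R^2=Nb^2$, summation up to the stopping time gives $\mathbb E\rho_{\min\{k,\nu\}}^2\le3R^2$ for every $k\le N$, and
$$\mathbb E\sum_{k<\nu}m_k\le3Nb,\qquad\mathbb E\sum_{k<\nu}\rho_k^2\le3NR^2. \tag{10}$$

**Step 3: the coordinate step.** Let $\hat L_i=L_1^{(i)}+1/(dR)$. Since $D\ge1$, we have $\hat L_i\le2L_1$ and $\sum_i\hat L_i\le2S_1$. For indices with $g_i\ne0$, define
$$t_i=\frac{|g_i|}{2(L_0^{(i)}+\hat L_i|g_i|)},\qquad\theta_i=\frac{t_i|g_i|}4,\qquad\bar\theta_k=\sum_i\frac{|g_i|}{\|g\|_1}\,\theta_i.$$
By Lemma A.1(b), a step of length $t\le t_i$ along $-\operatorname{sign}(g_i)\mathbf e_i$ decreases $f$ by at least $t|g_i|/2$. In particular, $\theta_i\le F_k$.

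On the success event of Lemma 3.1, condition (3) gives $t_I\ge R/(4P^6)\ge dR/J$. Also $t_I\le dR$. The search grid therefore contains a step length in $[t_I/2,t_I]$, and $\Delta_k\ge\theta_I$. Since $\Delta_k\ge0$ always,
$$\mathbb E_k\Delta_k\ge\bar\theta_k-7F_k/P.$$

For $k\le\nu-2$ we have $\Delta_k\le F_k-F_{k+1}$. In addition, $\Delta_{\nu-1}\le F_{\nu-1}$ and $F_{\nu-1}>\varepsilon$. Telescoping $\ln F_k$ and $1/F_k$ gives $\sum_{k<\nu}\Delta_k/F_k\le\ell$ and $\sum_{k<\nu}\Delta_k/F_k^2\le2/\varepsilon$. As $7N\le P$, we conclude that
$$\mathbb E\sum_{k<\nu}\frac{\bar\theta_k}{F_k}\le2\ell,\qquad\mathbb E\sum_{k<\nu}\frac{\bar\theta_k}{F_k^2}\le\frac3\varepsilon. \tag{11}$$

**The case of (A).** By the Jensen and Cauchy–Schwarz inequalities,
$$\bar\theta_k^{-1/2}\le\sum_i\frac{|g_i|}{\|g\|_1}\theta_i^{-1/2}\le\frac{\sqrt8}{\|g\|_1}\sum_i\sqrt{L_0^{(i)}+\hat L_i|g_i|}\le\frac{\sqrt8}{\|g\|_1}\Big(S_0+\sqrt{2S_1\|g\|_1}\Big).$$
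Squaring and substituting $\|g\|_1=F_k/m_k$ gives
$$1\le16S_0^2m_k^2\,\frac{\bar\theta_k}{F_k^2}+32S_1m_k\,\frac{\bar\theta_k}{F_k}.$$
By (10), the expected number of $k<\nu$ with $m_k>24b$ is at most $N/8$. Summing the last inequality over the other $k$ and using (11), we get
$$\mathbb E\nu\le\frac N8+27648\,\frac{S_0^2R^2}{N\varepsilon}+1536\,\frac{S_1R\ell}{\sqrt N}\le\frac N4.$$

**The case of (B).** The function $\vartheta(a)=a^2/(8L_0+16L_1a)$ is convex and increasing for $a>0$, and $\theta_i\ge\vartheta(|g_i|)$. Hence
$$\bar\theta_k\ge\vartheta\big(\|g\|^2/\|g\|_1\big)\ge\vartheta\big(\|g\|/\sqrt d\big).$$
By (9), $F_k\le2(\rho_k+R)\|g\|$. If $\rho_k\le5R$, then $\|g\|\ge F_k/(12R)$, and so
$$1\le1152\,dL_0R^2\,\frac{\bar\theta_k}{F_k^2}+192\sqrt d\,L_1R\,\frac{\bar\theta_k}{F_k}.$$
By (10), the expected number of $k<\nu$ with $\rho_k>5R$ is at most $3N/25$. Thus (11) gives
$$\mathbb E\nu\le\frac{3N}{25}+3456\,dQ+384\sqrt d\,D\ell\le\frac N4.$$

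**Derivation of (4).** Let $a=D\ell/\sqrt d$. Condition (B) reads $N\ge Cd(Q+a)$, and (A) follows from $N\ge Cd(\sqrt Q+a^{2/3})$. If $Q,a\le1$, we use (B). Otherwise
$$\sqrt Q+a^{2/3}\le2\big(\min\{Q,\sqrt Q\}+\min\{a,a^{2/3}\}\big),$$
and we use (A). Each iteration makes $\mathcal O(\log^2P)$ comparisons. ∎

## C Missing Proofs for the Lower Bounds

In each lower bound we draw $f$ at random and bound the success probability for every fixed random seed of the algorithm. With the seed fixed, an algorithm that makes $T$ comparisons has at most $3^T$ possible sequences of answers. Each sequence determines all queried points and the output.

### C.1 Proof of Theorem 4.1

Since $d\ge d_0$ and $D\ge1$, we have $\tau\ge5$. Set $\beta=12\tau/(\sqrt dR)$ and $\lambda=2\varepsilon/\tau$, and let $\kappa\in\{0,e^{-\tau}\}$. For a uniformly random $\sigma\in\{\pm1\}^d$, define $f=\phi\circ h_\sigma$, where
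$$h_\sigma(x)=\sum_{i=1}^d\ln\frac{1+e^{\beta\sigma_ix_i}}2,\qquad\phi(u)=\lambda\int_{-\infty}^u\min\{1,(e^{v+2\tau}-\kappa)_+\}\,dv.$$
Both functions are convex, and $\phi$ is nonnegative and nondecreasing. So $f$ is convex and nonnegative. Direct integration gives
$$\phi(-3\tau)\le\lambda e^{-\tau}\le\frac\varepsilon2,\qquad\phi(-\tau)\ge\lambda(\tau-1)>\frac{3\varepsilon}2,\qquad f(0)=\phi(0)\le\lambda(2\tau+1)\le8\varepsilon.$$

**Distance.** Let $s=-R\sigma/\sqrt d$ and $a=12\tau/d\le1$. Then
$$h_\sigma(s)=d\ln\frac{1+e^{-a}}2\le-\frac{da}4=-3\tau.$$
Thus $f(s)\le\varepsilon/2$, and Assumption 1.2 holds. If $\kappa=e^{-\tau}$, then $f(s)=0$ and $s$ is a minimizer.

**Smoothness.** Except at two points at most, $\phi''\le\phi'+\lambda\kappa$. Put $q_i=1/(1+e^{-\beta\sigma_ix_i})$. Then $|\nabla_if|=\beta q_i\phi'$, and almost everywhere on each coordinate line,
$$\nabla_{ii}^2f=\beta^2\big(\phi''q_i^2+\phi'q_i(1-q_i)\big)\le\beta|\nabla_if|+\lambda\kappa\beta^2.$$
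By the definition of $\tau$, one of two cases applies.

- If $\tau\le\sqrt dD/24$, then $2\beta\le L_1$. Lemma A.1(a) gives Assumption 1.1 provided $2\lambda\kappa\beta^2\le L_0$. This holds for $\kappa=0$, and also for $\kappa=e^{-\tau}$ when $L_0\ge\varepsilon L_1^2e^{-\tau}$.
- If $\tau\le dQ/576$, then $\nabla_{ii}^2f\le2\lambda\beta^2=576\,\varepsilon\tau/(dR^2)\le L_0$ for either value of $\kappa$.

**Counting.** For every fixed $x$,
$$\mathbb E_\sigma e^{-h_\sigma(x)}=\prod_i\Big(\frac1{1+e^{\beta x_i}}+\frac1{1+e^{-\beta x_i}}\Big)=1.$$
An $\varepsilon$-optimal point has $f(x)\le3\varepsilon/2$, and hence $h_\sigma(x)<-\tau$. By Markov's inequality, a fixed $x$ is $\varepsilon$-optimal with probability at most $e^{-\tau}$. There are at most $3^T$ possible outputs, so success requires $3^Te^{-\tau}\ge3/4$. This gives $T\ge\tau/2$. ∎

### C.2 Proofs of Remarks 4.2 and 4.3

**Remark 4.2.** Let $L_0=0$. By Assumption 1.1, if $\nabla_if$ vanishes at one point of the line $x^0+\mathbb R\mathbf e_i$, it vanishes on the whole line. So $f$ is constant or strictly monotone on this line. One comparison therefore finds $\sigma_i\in\{\pm1\}$ such that $f(x^0-t\sigma_i\mathbf e_i)\le f(x^0)$ for all $t\ge0$.

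For any $x$, convexity now gives
$$f(x)+\langle\nabla f(x),x^0-x\rangle-t\sigma_i\nabla_if(x)\le f(x^0).$$
Letting $t\to\infty$ shows that $\sigma_i\nabla_if\ge0$ everywhere. Hence $x^0-R\sigma$ minimizes $f$ over the cube $x^0+[-R,R]^d$, which contains $s$. ∎

**Remark 4.3.** Let $f(x)=4\varepsilon\exp(L_1\sigma x_j/2)$, with $j\in[d]$ and $\sigma\in\{\pm1\}$ uniform. For $D\ge5$ this function is in the class, with $s=-R\sigma\mathbf e_j$. A successful output must satisfy $\sigma x_j<0$.

As long as all answers are zero, the algorithm queries a fixed set of at most $T$ coordinates. If $j$ lies outside this set, the output does not depend on $\sigma$. The success probability is thus at most $\frac12+\frac T{2d}$, which forces $T\ge d/2$. ∎

### C.3 Proof of Theorem 4.4

Let
$$M=\Big\lfloor\frac1{160}\min\Big\{\Big(\frac D{\sqrt d\,\Lambda}\Big)^{2/3},\ \Big(\frac d{\ln d}\Big)^{1/3}\Big\}\Big\rfloor.$$
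If $M=0$, the claimed bound is $\mathcal O(d)$, and Theorem 4.1 gives $\mathcal T\ge d/48$. Assume that $M\ge1$. We show that $T\le dM/10$ comparisons do not suffice.

The hard function contains a chain of $M$ links inside a hidden subspace. A successful algorithm must produce $M$ robustly independent points near that subspace, which takes of order $dM$ comparisons.

**Step 1: the construction.** Set
$$\delta=\frac R{2M^{3/2}},\qquad r=\frac\delta{500},\qquad\gamma=\frac1{50M^{3/2}},\qquad G=\frac{9\sqrt MR}r=9000M^2,\qquad\lambda=\frac{4\varepsilon}{M\delta}.$$
Let $A$ be a standard Gaussian $n\times d$ matrix with $n=\lfloor d/2\rfloor$, and let $X=\ker A\cap B(0,R)$. Draw $u_1,\dots,u_M$ successively, with $u_j$ uniform on the unit sphere of $\ker A\cap U_{j-1}^\perp$, where $U_j=\operatorname{span}(u_1,\dots,u_j)$. For $j\in[M]$, define
$$H_j(x)=\|x\|^2-\sum_{i\le j}\big(|\langle u_i,x\rangle|-\delta\big)_+^2,$$
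$$c_j(x)=\max\Big\{-2M\delta,\ \ \max_{i\le j}\big(\langle u_i,x\rangle-i\delta\big),\ \ \frac{H_j(x)}{M\delta}-6M\delta\Big\},$$
$$w(x)=G\operatorname{dist}(x,X)-R.$$

We have $H_j(x)=\operatorname{dist}(x,U_j)^2+\sum_{i\le j}\eta(\langle u_i,x\rangle)$, where $\eta(t)=t^2-(|t|-\delta)_+^2$ is the convex Huber function and $0\le\eta(t)\le2\delta|t|$. So $H_j$ is convex, and $\|\nabla H_j(x)\|\le2\|x\|$.

On $\{\|x\|<2R\}$, the function $c_j$ is $G$-Lipschitz and at most $8\sqrt MR$. Wherever $\operatorname{dist}(x,X)>r$, we have $w\ge8\sqrt MR$. The definition
$$\chi_j=\max\{c_j,w\}\ \text{ on }\{\|x\|<2R\},\qquad\chi_j=w\ \text{ on }\{\operatorname{dist}(x,X)>r\}$$
is therefore consistent. The two open sets cover $\mathbb R^d$, so $\chi_j$ is convex and $G$-Lipschitz locally, and hence globally.

Let $f_j$ be the smoothing of $\lambda\chi_j$ given by Lemma A.2. It satisfies Assumption 1.1. By the choice of $M$,
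$$2\lambda G=144000M^{5/2}\varepsilon/R\le d\varepsilon/R,\qquad 2\sqrt d\,\Lambda/L_1\le r.$$
Hence the minimum defining $f_j(p)$ is attained in $B(p,r)$. In particular, $f_j(p)$ is determined by the values of $\chi_j$ on this ball, and $f_j(p)\ge\lambda\min_{B(p,r)}\chi_j$.

The objective is $f=f_M$. The point $x^*=-2M\delta\sum_ju_j$ has norm $R$, lies in $X$, and satisfies $H_M(x^*)\le4M^2\delta^2$. Thus $\chi_M(x^*)=-2M\delta=\min\chi_M$. So $x^*$ minimizes $f$, and $f^*=-8\varepsilon$. Since $f(0)\le0$, we have $F_0\le8\varepsilon$.

**Step 2: later links are invisible.** We say that a point $p$ *passes link $j$* if
$$\text{(i) }\operatorname{dist}(p,X)\le2r,\qquad\text{(ii) }\operatorname{dist}(p,U_j)\le3M\delta,\qquad\text{(iii) }\langle u_j,p\rangle<-\delta/4.$$
Suppose that $p$ does not pass link $j$, and let $y\in B(p,r)$. If (i) fails, then $\chi_j(y)=\chi_M(y)=w(y)>0$. If (i) holds, then $\|y\|<2R$ and
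$$c_j(y)\ge-j\delta-\delta/2. \tag{12}$$
Indeed, if (ii) fails, then $H_j(y)\ge(3M\delta-r)^2\ge6M^2\delta^2$, so $c_j(y)\ge0$. If (iii) fails, the $j$-th link gives (12).

We draw two conclusions.

**(a)** *Every $\varepsilon$-optimal point passes link $M$.* Any other point has $f(p)\ge-\frac32\lambda M\delta=f^*+2\varepsilon$.

**(b)** *If $p$ does not pass link $j$, and $|\langle u_i,p\rangle|\le\gamma\|p\|$ for all $i>j$, then $f_M(p)=f_j(p)$.* This is clear if (i) fails. Otherwise, for $y\in B(p,r)$ and $i>j$, we have $|\langle u_i,y\rangle|\le2R\gamma+r\le\delta/2$. Then $H_M(y)=H_j(y)$, and by (12) no link $i>j$ exceeds $c_j(y)$. So $\chi_M=\chi_j$ on $B(p,r)$.

**Step 3: success produces independent points.** Let *run $j$* be the sequence of $2T$ queried points, followed by the output, that the algorithm produces on $f_j$. Let $q_j$ be the first point of run $j$ that passes link $j$, or $0$ if there is none. Put
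$$W_j=\operatorname{span}(u_1,\dots,u_j,q_1,\dots,q_j),\qquad W_0=\{0\}.$$
Run $j$, the point $q_j$ and the space $W_j$ depend only on $(A,u_1,\dots,u_j)$.

Let $\mathcal E$ be the event that, for every $k\le M$, the inequality $|\langle u_k,p\rangle|\le\gamma\|p\|$ holds for all points $p$ of runs $1,\dots,k-1$ and for all vectors $p$ of the Gram–Schmidt basis of $W_{k-1}$. This is a list of at most $M^2(2T+3)\le d^2$ conditions. Given $(A,u_1,\dots,u_{k-1})$, the vector $u_k$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. By (P2),
$$\mathbb P(\mathcal E^c)\le2d^2\exp\Big(-\frac d{20000M^3}\Big)\le2d^{-198}.$$

Suppose that $\mathcal E$ holds and the algorithm succeeds on $f_M$. Fix $j<M$. By (b) and induction on time, runs $j$ and $M$ coincide up to and including the first point that passes link $j$.

Such a point exists. Otherwise the output $\hat x$ of run $M$ would belong to run $j$. By (a), $\hat x$ passes link $M$, so $\|\hat x\|\le2R$. Then $\mathcal E$ gives $|\langle u_M,\hat x\rangle|\le2R\gamma<\delta/4$, contradicting (iii). Together with (a), this shows that for every $j\in[M]$ the point $q_j$ passes link $j$ and occurs in run $M$.

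Let $\Pi$ be the orthogonal projection onto $W_{j-1}$. On $\mathcal E$ we have $\|\Pi u_j\|^2\le2M\gamma^2$. Write $q_j=a+tu_j+z$, with $a\in U_{j-1}$ and $z\perp U_j$. Then $|t|>\delta/4$ and $\|z\|\le3M\delta$. The vector $u_j-\Pi u_j$ is orthogonal to $W_{j-1}$ and has norm at most one. Therefore
$$\operatorname{dist}(q_j,W_{j-1})\ge|\langle u_j-\Pi u_j,q_j\rangle|\ge\frac\delta4(1-2M\gamma^2)-3M\delta\gamma\sqrt{2M}\ge\frac\delta8.$$

If also $\|A\|\le3\sqrt d$, then (i) gives $\|Aq_j\|\le6r\sqrt d\le11r\sqrt n$. In this case run $M$ contains points $q_1,\dots,q_M$ with
$$\operatorname{dist}\big(q_j,\operatorname{span}(q_1,\dots,q_{j-1})\big)\ge\frac\delta8,\qquad\|Aq_j\|\le11r\sqrt n\qquad(j\in[M]). \tag{13}$$

**Step 4: counting.** Fix a deterministic tuple $(q_1,\dots,q_M)$ satisfying the first condition in (13). Given $Aq_1,\dots,Aq_{j-1}$, the vector $Aq_j$ is Gaussian with covariance $\rho^2I$ for some $\rho\ge\delta/8$. We have $11r=0.176\cdot\delta/8$ and $0.176\sqrt e<1/e$. By (P4), the tuple satisfies the second condition in (13) with probability at most $e^{-nM}$.

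Over all sequences of answers, at most $3^T(2T+1)^M$ tuples of $M$ points can occur in a run, and this collection does not depend on $f$. Since $T\le dM/10$ and $n\ge d/3$, the union bound gives
$$\mathbb P\big(\text{run $M$ contains a tuple satisfying (13)}\big)\le3^T(2T+1)^Me^{-nM}\le e^{-dM/10}.$$
Using (P3), the success probability is at most $2d^{-198}+e^{-d/2}+e^{-dM/10}<3/4$. Hence $\mathcal T>dM/10$, which proves the theorem. ∎
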